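\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\gnd}{\operatorname{gnd}}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\CCX}{\ensuremath{\mathrm{CC}(\mathcal{X})}}
\newcommand{\CCW}{\ensuremath{\mathrm{CC}(\mathcal{W})}}
\newcommand{\on}{\mathit{on}}
\newcommand{\nd}{\mathit{nd}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}

\begin{document}
\title{Non-Ground Congruence Closure over Regular Sets of Terms}
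\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given equations $E$ with variables and a set $\M$ of ground terms, non-ground
congruence closure computes the congruence generated by the instances of $E$
whose sides lie in $\M$. The calculus \CCX\ of Leidinger and Weidenbach requires
$\M$ to be finite and to have a closure property.

We give a sound and complete calculus for every regular set $\M$, finite or
infinite. Its fair runs terminate exactly when the congruence is finitely
generated, and the result then also decides constrained equations with variables.
If $\M$ consists of all terms with at most $k$ symbols, a refinement runs in time
$|\M|$ times a polynomial in $k$ and the input size, whereas \CCX\ can need
$|\M|^{\Omega(\log\log|\M|)}$ classes. We prove, without any complexity
assumption, that no deterministic random access machine with logarithmic cost
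lowers the exponent of $|\M|$ to $1-\varepsilon$.
\end{abstract}

\section{Introduction}

Congruence closure (CC) decides which equalities follow from finitely many ground
equations~\cite{Kozen,NO,DST}. In SMT solving and in SCL(EQ)~\cite{SCLEQ} these
equations are often instances of a set $E$ of equations with variables. One fixes
a set $\M$ of ground terms and reasons with $\gnd_\M(E)$, the instances of $E$
that have both sides in $\M$. Leidinger and Weidenbach~\cite{LW} introduced the
calculus \CCX\ to obtain the resulting classes without listing $\gnd_\M(E)$ first.
Their main result is soundness, completeness and termination for sets $\M$ that
are finite and $\Pi$-closed, that is, closed under replacing certain subterms by a
fixed term. They state no bound on the running time, and they name equality of
non-ground terms as a remaining difficulty.

The calculus \CCW\ of this paper needs neither assumption on $\M$. It differs from
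\CCX\ in two ways. First, constraints refer to other classes, so that contexts
never have to be enumerated. Second, only the \emph{core} of the congruence is
stored. The core consists of the classes that can be built from classes in more
than one way, and of the classes of their subterms. The other terms behave like
variables: an equation in one variable that holds for two inequivalent such terms
holds for all terms. The rule \emph{Extend} uses this to maintain a finite set of
\emph{witnesses}. The rule \emph{Merge} adds an instance of $E$ that fails on
the witnesses.

For example, take the equations $f(f(x))\approx x$ and $g(x)\approx f(x)$. Let
$\M$ contain all terms $h^n(u)$, where $n\geq0$ and $u$ is built from $a,f,g$.
With the witnesses $a$ and $f(a)$, three Merge steps add $g(a)\approx f(a)$,
$f(f(a))\approx a$ and $g(f(a))\approx f(f(a))$. The core is then
\[
A=\{a,\;\; x{\in}B\parallel f(x),\;\; x{\in}B\parallel g(x)\},\qquad
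B=\{x{\in}A\parallel f(x),\;\; x{\in}A\parallel g(x)\}.
\]
Two further witnesses, $h(a)$ and $h(f(a))$, stand for all terms of $\M$ that
contain $h$, and no rule applies any more. Here $\M$, the set of instances and
the number of classes are all infinite.

We prove the following. In items 2--4, $\M$ is the set of all terms with at most
$k$ symbols, which is the case implemented in~\cite{LW}, and $L$ is the input size
with $k$ written in unary.
\begin{enumerate}
\item For every regular $\M$, \CCW\ is sound and complete. A fair run terminates
if and only if $\gnd_\M(E)$ is equivalent to finitely many ground equations. A
final state also decides constrained equations with variables
(Theorem~\ref{thm:main}).
\item A refinement runs in time $L^{O(1)}|\M|$. If arities and the sizes of
non-ground equations are bounded, its time is also polynomial in $L$ and the
largest core for a bound below $k$ (Theorem~\ref{thm:time}). In contrast, \CCX\
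can need $|\M|^{\Omega(\log\log|\M|)}$ classes (Lemma~\ref{lem:bell}).
\item For every fixed signature and fixed variable-preserving $E$, the time of the
refinement is polynomial in $k$ and the size of the result of \CCX\
(Corollary~\ref{cor:sim}). It can be exponentially smaller. For the two equations
above over $a,f,g$ it is polynomial in $k$, while \CCX\ needs $2^{\Omega(k)}$ terms.
\item No deterministic random access machine with logarithmic cost solves the
problem in time $L^{O(1)}|\M|^{1-\varepsilon}$ for any $\varepsilon>0$
(Theorem~\ref{thm:lower}). So the exponent in item 2 is optimal.
\end{enumerate}

\paragraph{Related Work:}
The closest work is~\cite{LW}, which is preceded by Hurd's classes with logic
variables~\cite{Hurd}. Our tables of classes are abstract congruence
closures~\cite{BTV}, or e-graphs read as tree automata~\cite{SWZ}. It is known that
a quotient by finitely many ground equations is a free extension of a finite
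partial algebra, see~\cite{JKK}. Lemma~\ref{lem:table} is a form of this fact and
is not claimed as new. Han and Lynch~\cite{HL} use similar facts for superposition
modulo a ground theory. The first-order theory of such a quotient is
decidable~\cite{Comon,JKK}, which already gives a stopping test if $\M$ contains
all ground terms. We need a test that respects $\M$ and is efficient, and the
witnesses provide it.

V\'agv\"olgyi~\cite{Vag} gives goal-directed semi-decision procedures that grow a
set of ground instances. Adding instances that fail in a candidate model is the
idea of model-based instantiation~\cite{GdM}. Trying class representatives in
increasing order is used in enumerative instantiation~\cite{RBF}. Finite test sets
come from inductive theorem proving~\cite{KNZ}, and termination for finitely many
classes goes back to coset enumeration~\cite{TC}.

Our lower bound derives an explicit exponent from a hierarchy theorem, as is done
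for games in~\cite{AIK}. It uses an equational encoding of Horn clauses~\cite{CS},
Booleans that are read only once, in the spirit of~\cite{Mairson}, and the
simulation of random access by trees~\cite{PR}. The new difficulty is that the
exponent must tend to $1$, so a term has room for only one time stamp.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:calculus} introduces
\CCW, and Section~\ref{sec:impl} refines it for size bounds.
Section~\ref{sec:eval} contains the comparison with \CCX\ and the lower bound, and
Section~\ref{sec:disc} discusses limitations. A further example and all proofs are
in the appendix.

\section{Preliminaries}\label{sec:prelim}

The signature $\Sigma$ is finite and contains a constant $c$. We write $\size(t)$
for the number of symbols of $t$, and $\T_{\leq k}$ for the set of ground terms of
size at most $k$. The set of subterms of a set of terms or equations is denoted by
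$\sub(\cdot)$, and $t|_p$ is the subterm of $t$ at position $p$. If $l$ has no
variable other than $x$, then $l[t]$ is $l\{x\mapsto t\}$. An equation is
\emph{variable-preserving} if both sides have the same variables.

For a possibly infinite set $G$ of ground equations, $\sim_G$ is the least
congruence on ground terms that contains $G$. By Birkhoff's theorem, $s\sim_Gt$,
$G\models s\approx t$ and $s\leftrightarrow_G^*t$ are equivalent. A congruence is
\emph{finitely generated} if it is $\sim_G$ for a finite $G$. Throughout, $E$ is a
finite set of equations,
\[
\gnd_\M(E)=\{l\sigma\approx r\sigma\mid l\approx r\in E,\ l\sigma\in\M,\ r\sigma\in\M\},
\]
and $\equiv$ is the congruence generated by $\gnd_\M(E)$.

A \emph{regular} set $\M$ is given by a deterministic bottom-up tree automaton
with a partial transition function, in which every state occurs in an accepting
run. Every finite set is regular. The automaton has a run on exactly the terms of
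$\Sub=\sub(\M)$. We call the state that it reaches on $t\in\Sub$ the \emph{type}
of $t$. We use only the following properties. There are finitely many types, and
membership in $\M$ depends only on the type. Replacing a subterm of $t\in\Sub$ by a
term of the same type gives a term of $\Sub$ with the type of $t$.

A \emph{constrained equation} $\Gamma\parallel s\approx t$ has a finite conjunction
$\Gamma$ of atoms $u\in\M$ that contains all variables of $s$ and $t$. A
\emph{solution} maps the variables of $\Gamma$ to ground terms so that all atoms
are true. Its values therefore lie in $\Sub$. The constrained equation
\emph{holds} in a congruence $\sim$ if $s\sigma\sim t\sigma$ for all solutions
$\sigma$.

We recall \CCX~\cite{LW} for variable-preserving $E$, the only case in which we
analyze it. A class is a finite set of terms with a constraint. The initial classes
are $\{l{\in}\M\land r{\in}\M\parallel l,r\}$ for $l\approx r\in E$ and
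$\{f(\vec x){\in}\M\parallel f(\vec x)\}$ for $f\in\Sigma$. The Merge rule of \CCX\
unifies two terms from two classes, renamed apart, and forms the instantiated
union. Its Deduction rule takes pairs $s_i,t_i$, each pair from one class, and
forms the instance of $\{f(s_1,\dots,s_n),f(t_1,\dots,t_n)\}$ obtained by unifying
these two terms with terms of existing classes. Both rules conjoin the constraints
of all premises, and both preserve the property that all terms of a class have the
same variables. A class denotes one set of ground terms for each instantiation of
these variables that leaves its constraint satisfiable. A class $B$ subsumes $A$ if
each set denoted by $A$ is contained in a set denoted by $B$. Subsumed classes are
deleted and are never added. A state is \emph{complete} if any two
$\equiv$-equivalent terms of $\M$ lie in a common denoted set.

Running times refer to deterministic random access machines (RAMs) with
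logarithmic cost. We use two published results. The congruence closure of ground
equations of total size $N$ can be computed in time $N\log^{O(1)}N$~\cite{DST}. By
the hierarchy theorem of Cook and Reckhow~\cite{CR}, some language of binary words
is decidable in time $O(2^n)$ but not in time $O(2^{\delta n})$ for any $\delta<1$.

\section{\texorpdfstring{\CCW}{CC(W)}: Congruence Closure with Witnesses}
\label{sec:calculus}

We first describe the part of a congruence that has to be stored.

\begin{definition}[Core]
Let $\sim$ be a congruence on ground terms, and let $[t]$ be the class of $t$. The
\emph{shape} of $f(t_1,\dots,t_n)$ is $(f,[t_1],\dots,[t_n])$. A class is
\emph{ambiguous} if it contains terms of different shapes. A ground term is a
\emph{core term} if it is a subterm of a member of an ambiguous class, and
\emph{generic} otherwise. The \emph{core} is the set of classes of core terms.
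\end{definition}

Core terms are closed under subterms. They are also closed under $\sim$, because
replacing a subterm by an equivalent one does not change the class. Hence a term
with a generic subterm is generic, and a term equivalent to a generic term is
generic and has the same shape. Applying these two facts along the path to a
position $p$ gives
\begin{equation}\label{eq:path}
\text{if $s\sim t$ and $s|_p$ is generic, then $p$ is a position of $t$ and
$s|_p\sim t|_p$.}
\end{equation}

\begin{definition}[Table]
The \emph{table} of $\sim$ has a name for each core class and lists the shapes of
the members of that class as its \emph{entries}. An entry $(f,A_1,\dots,A_n)$ is
also written $x_1{\in}A_1,\dots,x_n{\in}A_n\parallel f(x_1,\dots,x_n)$. For
$t=f(t_1,\dots,t_n)$ let $t\nf=A$ if $(f,t_1\nf,\dots,t_n\nf)$ is an entry of $A$.
If there is no such entry, let $t\nf=f(t_1\nf,\dots,t_n\nf)$.
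\end{definition}

Computing $t\nf$ takes one table lookup for each symbol of $t$.

\begin{lemma}[Table]\label{lem:table}
Let $G$ be a possibly infinite set of ground equations, and let ${\sim}={\sim_G}$.
\begin{enumerate}
\item Every core term has the shape of a term in $\sub(G)$. So the table has at
most $|\sub(G)|$ entries. For finite $G$ it is obtained from the congruence closure
of $G$ by a graph search.
\item For all ground terms, $s\sim t$ iff $s\nf=t\nf$.
\item The core is finite iff $\sim$ is finitely generated.
\end{enumerate}
\end{lemma}

The table depends only on the congruence. So the bound in part 1 holds for every
set of ground equations that generates it, however well chosen. The next lemma is
the reason why a few witnesses can replace grounding.

\begin{lemma}[Two Witnesses]\label{lem:two}
Let $\sim$ be a congruence, let $u\not\sim v$ be generic terms, and let $l,r$ have
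no variable other than $x$. Assume $l[u]\sim r[u]$ and $l[v]\sim r[v]$. Then $x$
occurs in both of $l,r$ or in neither, and $l[t]\sim r[t]$ for all ground terms $t$.
\end{lemma}

Now let $\M$ be regular. A \emph{state} of \CCW\ is a pair $(G,W)$ of finite sets
$G\subseteq\gnd_\M(E)$ and $W\subseteq\Sub$. The members of $W$ are the
\emph{witnesses}. The initial state is $(\emptyset,\emptyset)$. In a state,
equivalence, the core and the table refer to $\sim_G$.

\begin{definition}[Covered]
A type is \emph{full} in $(G,W)$ if $W$ contains two inequivalent generic terms of
this type. A term $t\in\Sub$ is \emph{covered} if its type is full or if $W$
contains an equivalent term of the same type.
\end{definition}

The calculus has two rules.

\medskip\noindent
\textbf{Extend}\quad $(G,W)\;\Rightarrow_{\CCW}\;(G,W\cup\{f(w_1,\dots,w_n)\})$

\noindent provided $n\geq0$, $w_1,\dots,w_n\in W$, and $f(w_1,\dots,w_n)$ is in
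$\Sub$ and is not covered.

\medskip\noindent
\textbf{Merge}\quad $(G,W)\;\Rightarrow_{\CCW}\;(G\cup\{l\sigma\approx r\sigma\},W)$

\noindent provided $l\approx r\in E$, $\sigma$ maps its variables into $W$,
$l\sigma,r\sigma\in\M$, and $l\sigma\not\sim_Gr\sigma$.

\medskip
Each state has finitely many candidates for a step, and the side conditions are
decided by the table and the automaton. No deduction rule is needed, since the
table accounts for all contexts.

A state is \emph{final} if no rule applies. A run is \emph{fair} if it ends in a
final state, or if it is infinite and no single term or equation can be added in
infinitely many of its states. Always adding a smallest possible term or equation
is fair, because nothing is added twice and there are only finitely many terms and
equations of each size.

\begin{lemma}[Witness Testing]\label{lem:test}
Let $G\subseteq\gnd_\M(E)$ and $W\subseteq\Sub$ be possibly infinite, and assume
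that Extend does not apply to $(G,W)$. Then a constrained equation
$\Gamma\parallel s\approx t$ holds in $\sim_G$ iff $s\sigma\sim_Gt\sigma$ for all
solutions $\sigma$ with values in $W$. If Merge does not apply either, then
$\sim_G$ equals $\equiv$.
\end{lemma}

\begin{theorem}[Soundness, Termination, Completeness]\label{thm:main}
Let $E$ be a finite set of equations and $\M$ a regular set of ground terms.
\begin{enumerate}
\item In every state of a run, $s\nf=t\nf$ implies $\gnd_\M(E)\models s\approx t$.
\item A fair run is finite iff $\equiv$ is finitely generated. In particular, it is
finite if only finitely many classes of $\equiv$ meet $\Sub$. If $\M$ is finite,
every run has at most $|\Sub|+|\M|$ steps.
\item In a final state $(G,W)$, $\gnd_\M(E)\models s\approx t$ implies $s\nf=t\nf$
for all ground terms $s,t$. Moreover, $\Gamma\parallel s\approx t$ holds in
$\equiv$ iff $(s\sigma)\nf=(t\sigma)\nf$ for the finitely many solutions with
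values in $W$. In an infinite fair run, every ground consequence of $\gnd_\M(E)$
holds from some state on.
\end{enumerate}
\end{theorem}

By part 2, \CCW\ terminates whenever some finite grounding would have sufficed, and
it detects by itself when it has found one.

\section{Towards Implementation}\label{sec:impl}

In this section $\M=\T_{\leq k}$. Replacing a subterm by one that is no larger then
never leaves $\M$. This allows us to drop types, to use smallest representatives as
witnesses, and to perform Merge steps in batches, one batch for each bound.

Let $L$ be the sum of $k$, the total size of $E$, and the size of $\Sigma$ with
arities in unary. The \emph{width} $w\geq1$ is the least number that bounds all
arities and the sizes of all sides of non-ground equations in $E$. Ground equations
do not affect it. For $0\leq j\leq k$ let $E_j=\gnd_{\T_{\leq j}}(E)$, let $\sim_j$
be the congruence generated by $E_j$, and let $m_j$ be the number of its core
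classes. Let $d_j$ be the least $d$ such that $\T_{\leq d}$ contains two
inequivalent generic terms with respect to $\sim_j$. Put $d_j=\infty$ if there is
no such $d$.

\begin{lemma}[Large Instances]\label{lem:large}
Let $l\approx r\in E$ and $l\sigma,r\sigma\in\T_{\leq j+1}$. If
$\size(x\sigma)>\max(d_j,w)$ for a variable $x$ of $l\approx r$, then
$l\sigma\sim_jr\sigma$.
\end{lemma}

The \emph{level procedure} starts with $G_0=\emptyset$ and does the following for
$j=0,\dots,k-1$.
\begin{enumerate}
\item Compute the table of $G_j$.
\item Compute a set $W_j$, with $c\in W_j$, that contains one smallest member of
each class of $\sim_{G_j}$ that has a member of size at most
$\min(j+1,\max(d_j,w))$.
\item Obtain $G_{j+1}$ from $G_j$ by adding the following instances
$l\sigma\approx r\sigma\in E_{j+1}$ of the equations $l\approx r\in E$. The values
of $\sigma$ lie in $W_j$, and $\sigma$ maps all variables not in $l$ to $c$, or
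all variables not in $r$ to $c$.
\end{enumerate}
It returns the table of $G_k$. The number $d_j$, as far as it is needed, is found
during step 2.

\begin{theorem}[Running Time]\label{thm:time}
Let $\M=\T_{\leq k}$ with $k\geq1$, and let $m=\max_{j<k}m_j$. The level procedure
computes the table of $\equiv$ in time
\[
L^{O(1)}\cdot\min\bigl\{\,|\M|,\ (L+m)^{O(w^2)}\bigr\}.
\]
\end{theorem}

By Lemma~\ref{lem:table}, $m_j$ is at most the number of subterms of any set of
ground equations equivalent to $E_j$. For bounded width the procedure is therefore
polynomial in $L$ and the sizes of the best possible groundings for the bounds
below $k$. The number $m_j$ is also at most the number of $\sim_j$-classes that
meet $\T_{\leq j}$. For the equations of the introduction over $a,f,g$ this gives
$m\leq2$. For one associative and commutative symbol and $n$ constants it gives
$m\leq(k+1)^n$, because these axioms preserve size and a class is determined by its
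multiset of constants. In both cases $|\M|$ is exponential in $k$.

An advantage of \CCX\ shown in~\cite{LW} is that the number of classes need not
depend on the number of constants. The level procedure can be made independent of
the number of symbols that do not occur in $E$, by using a few of them in the role
of variables.

\begin{lemma}[Unused Symbols]\label{lem:unused}
Let $\Sigma'\subseteq\Sigma$ contain the symbols of $E$ and, for each arity, $2k$ of
the other symbols, or all of them if there are fewer. For $s,t\in\T_{\leq k}$
choose an arity-preserving permutation $\pi$ of $\Sigma$ that fixes the symbols of
$E$ and maps those of $s,t$ into $\Sigma'$. Then $s\sim_kt$ over $\Sigma$ iff
$\pi(s)\sim_k\pi(t)$ over $\Sigma'$.
\end{lemma}

\section{Evaluation}\label{sec:eval}

We keep $\M=\T_{\leq k}$. Our evaluation consists of proofs, and we report no
experiments. The first lemma shows that \CCX\ has to enumerate contexts on all
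variable-preserving inputs except degenerate ones, whatever strategy it follows.

\begin{lemma}[\CCX\ Enumerates Contexts]\label{lem:contexts}
Fix a signature whose arities sum to at least $2$. Fix a variable-preserving $E$
that has a ground instance with two different sides. Then every complete state that
\CCX\ reaches for $\M=\T_{\leq k}$ contains $2^{\Omega(k)}$ different terms.
\end{lemma}

\begin{corollary}\label{cor:sim}
Fix any signature and any variable-preserving $E$. Then the running time of the
level procedure is polynomial in $k$ and the number of terms in any complete state
that \CCX\ reaches for $\M=\T_{\leq k}$.
\end{corollary}

No converse holds. Both examples after Theorem~\ref{thm:time}, the second with $n$
fixed, take time polynomial in $k$, and Lemma~\ref{lem:contexts} applies to both.
If $E$ is part of the input, \CCX\ is not even polynomial in $|\M|$.

\begin{lemma}[\CCX\ is Superpolynomial in $|\M|$]\label{lem:bell}
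There is an infinite family of inputs with $\M=\T_{\leq k}$ and $L=O(\log^3|\M|)$
on which every final state of \CCX\ has $|\M|^{\Omega(\log\log|\M|)}$ classes.
\end{lemma}

One may still hope that some other non-ground representation beats the factor
$|\M|$ on all inputs. Our last result excludes any gain in the exponent, already
for unary symbols and width~$4$.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\varepsilon>0$ there are a signature of unary symbols and constants,
including $\yes$ and $\no$, and a finite set $E^*$ of equations with sides of size
at most $4$, such that the following holds. Consider the inputs $E=E^*\cup G$,
$\M=\T_{\leq k}$, where $G$ is a finite set of ground equations and $k$ is unary.
\begin{enumerate}
\item No RAM decides $\gnd_\M(E)\models\yes\approx\no$ in time
$L^{O(1)}|\M|^{1-\varepsilon}$.
\item This decision problem is \textup{EXPTIME}-complete.
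\item No RAM computes the table of $\equiv$ in time polynomial in $L$ and the size
of that table.
\end{enumerate}
\end{theorem}

Part 1 shows that the first bound of Theorem~\ref{thm:time} has the optimal
exponent. Part 3 shows that in the second bound $m$ cannot be replaced by the size
of the final result.

\section{Discussion and Conclusion}\label{sec:disc}

The calculus \CCW\ extends non-ground congruence closure from finite $\Pi$-closed
sets to all regular sets of ground terms. It has an exact termination criterion, and
its final states answer queries with variables. For size bounds, the level
procedure attains the optimal worst-case exponent of $|\M|$. It also produces the
tables for all smaller bounds, which suits the iterative enlargement of $\M$
proposed in~\cite{LW}.

There are three limitations. First, a table names every core class, whereas one
class of \CCX\ can stand for many of them. We claim the comparison in
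Corollary~\ref{cor:sim} only for fixed variable-preserving equations, and on other
inputs the result of \CCX\ may be smaller. Second, for infinite $\M$ even simple
equations, such as commutativity on all terms, have an infinite core. Then \CCW\ is
only a semi-decision procedure. Third, the time bounds are proved for size bounds
only. Table entries with shared variables might remove the first two limitations
for some classes of equations.

\appendix
\section{Appendix}

\subsection{A Further Example}

The example shows that $\Pi$-closedness alone does not make \CCX\ complete if $\M$
is not closed under subterms. The sets $\T_{\leq k}$ are not affected.

\begin{example}
Let $E=\{a\approx b\}$ and $\M=\{a,b,c,f(c),f(g(a)),f(g(b))\}$. The only non-ground
terms in the initial state of \CCX\ are of the form $x$, $f(x)$ and $g(x)$. Their
instances in $\M$ stay in $\M$ if $x$ is mapped to $c$ instead, so $\M$ is
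$\Pi$-closed for $c$. We have $f(g(a))\equiv f(g(b))$. But every class of \CCX\ that
contains the symbol $g$ inherits an unsatisfiable constraint $g(t)\in\M$, so the two
terms are never joined. In \CCW\ one Merge step gives the table $A=\{a,b\}$, and
both terms evaluate to $f(g(A))$.
\end{example}

\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
\textbf{1)} Let $U$ be the set of terms that have the shape of a term in $\sub(G)$.
Consider a conversion $s\leftrightarrow_G^*t$. If it has no step at the root, then
$s$ and $t$ have the same shape. Otherwise $s$ has the shape of the term rewritten
by the first root step. That term is a side of an equation in $G$, so $s\in U$.
Hence $U$ contains all members of ambiguous classes and is closed under $\sim$. The
arguments of a term in $U$ are equivalent to terms in $\sub(G)$, so $U$ is also
closed under subterms. Thus $U$ contains all core terms.

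It follows that the ambiguous classes are those with two members of different shapes
in $\sub(G)$. The core classes are those reachable from them by repeatedly passing
from a class to the class of an argument of one of its members in $\sub(G)$. These
members also supply all entries.

\textbf{2)} By induction on $t=f(t_1,\dots,t_n)$, $t\nf$ is the name of $[t]$ if $t$
is a core term, and $t\nf=f(t_1\nf,\dots,t_n\nf)$ if $t$ is generic. This proves the
claim if $s$ or $t$ is a core term. Two generic terms are equivalent iff they have
the same shape, so for them the claim follows by induction.

\textbf{3)} A finitely generated congruence has a finite core by part 1. Conversely,
a finite core has finitely many entries. Choose $u_A\in A$ for each core class, and
take the equation $f(u_{A_1},\dots,u_{A_n})\approx u_A$ for each entry
$(f,A_1,\dots,A_n)$ of $A$. These equations hold in $\sim$. They rewrite every term
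$t$ to $t\nf$ with each name $A$ replaced by $u_A$. By part 2 they generate $\sim$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
If $x$ occurs in $l$ but not in $r$, then $l[u]\sim r\sim l[v]$. By~\eqref{eq:path}
we get $u\sim v$, a contradiction. By symmetry, $x$ occurs in both terms or in
neither.

We prove the second claim by induction on $\size(l)$. It is trivial if both terms are
ground or both are $x$. Suppose that $l=x$ and that $r|_p=x$ for a position $p$
below the root. Let $u'$ be a smallest term equivalent to $u$. Then $r[u]\sim u'$,
and~\eqref{eq:path} gives $u\sim u'|_p$, contrary to the choice of $u'$. The
symmetric case is equally impossible.

In the remaining case $l=f(l_1,\dots,l_n)$ and $r=g(r_1,\dots,r_{n'})$ both contain
$x$. Then $l[u]$ and $l[v]$ are generic, so they have the shapes of $r[u]$ and
$r[v]$. Hence $f=g$, $l_i[u]\sim r_i[u]$ and $l_i[v]\sim r_i[v]$ for all $i$. The
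induction hypothesis gives $l_i[t]\sim r_i[t]$, and so $l[t]\sim r[t]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We first show by induction that every $t=f(t_1,\dots,t_n)\in\Sub$ is covered. Each
$t_i$ is covered, so there is a witness $w_i$ of its type. Choose $w_i\sim_Gt_i$
whenever this is possible.

If it is possible for all $i$, then $f(w_1,\dots,w_n)$ is equivalent to $t$ and has
the type of $t$. It is covered because Extend does not apply. So $t$ is covered.

Otherwise the type of some $t_i$ is full. Put its two generic witnesses in the place
of $w_i$ in $f(w_1,\dots,w_n)$. This gives two generic terms of the type of $t$,
which are inequivalent by~\eqref{eq:path}. Both are covered because Extend does not
apply. So their type is full, or each is equivalent to a witness of this type. In
the latter case these two witnesses make the type full. Again $t$ is covered.

Now assume $s\sigma\sim_Gt\sigma$ for all solutions with values in $W$. We show it
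for every solution $\sigma$, by induction on the number of variables $x$ with
$x\sigma\notin W$. Take such a variable, and obtain $s',t'$ from $s,t$ by applying
$\sigma$ to all other variables. Replacing $x\sigma$ by a witness $u$ of the same
type gives another solution. So $s'[u]\sim_Gt'[u]$ for all such $u$ by the
induction hypothesis. Since $x\sigma$ is covered, one such $u$ is equivalent to
$x\sigma$, or two of them are generic and inequivalent. We get
$s'[x\sigma]\sim_Gt'[x\sigma]$ by congruence in the first case and by
Lemma~\ref{lem:two} in the second. The other direction is trivial.

If Merge does not apply, use this for $l{\in}\M\land r{\in}\M\parallel l\approx r$
with $l\approx r\in E$. It shows that $\sim_G$ contains $\gnd_\M(E)$. Since
$G\subseteq\gnd_\M(E)$, the two congruences are equal.
\end{proof}

The proof of Theorem~\ref{thm:main} needs one more lemma. Its difficulty is that a
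covered term can become uncovered, because Merge can move a witness into the core.

\begin{lemma}[Limit]\label{lem:limit}
Let $(G_i,W_i)_{i\geq0}$ be an infinite fair run. Then no rule applies to
$(G,W)=(\bigcup_iG_i,\bigcup_iW_i)$, and $\equiv$ is the union of the congruences
$\sim_{G_i}$.
\end{lemma}

\begin{proof}
Conversions are finite, so $\sim_G$ is the union of the increasing congruences
$\sim_{G_i}$. An equation that Merge could add to $(G,W)$ could therefore be added
in all sufficiently late states, which fairness excludes.

Let $t=f(w_1,\dots,w_n)\in\Sub$ with $w_1,\dots,w_n\in W$, and let $q$ be its type.
By fairness, $t$ is covered in all late states. If in one of them $t$ is equivalent
to a witness of type $q$, then $t$ is covered in $(G,W)$. Otherwise $q$ is full in
all late states. Then no witness of type $q$ is added in these states, so $W$ has
only finitely many. Hence a single pair $u,v$ of witnesses of type $q$ is generic and
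inequivalent in infinitely many states. In particular $u\not\sim_Gv$.

Suppose that $u$ is a core term of $\sim_G$. Then $u$ is a subterm of some $s$ with
$s\sim_Gs'$, where $s$ and $s'$ have different shapes for $\sim_G$. In all late
states $s\sim_{G_i}s'$, and the shapes also differ for the finer congruence
$\sim_{G_i}$. So $u$ is a core term in all late states, a contradiction. The same
holds for $v$. Thus $q$ is full in $(G,W)$, and Extend does not apply. The last claim
follows from Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from $G\subseteq\gnd_\M(E)$ and Lemma~\ref{lem:table}. Part 3 follows
from Lemmas~\ref{lem:table}, \ref{lem:test} and~\ref{lem:limit}. It remains to prove
part 2.

If a run ends in a final state $(G,W)$, then the finite set $G$ generates $\equiv$
by Lemma~\ref{lem:test}. Conversely, let $\equiv$ be finitely generated, and suppose
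that a fair run is infinite. By Lemma~\ref{lem:limit}, the finitely many generators
hold from some state on. From then on the congruence is $\equiv$, so all steps are
Extend steps and the core is a fixed finite set. A new witness is inequivalent to
all earlier witnesses of its type, and no witness of a full type is added. So each
type receives at most one further witness for each core class, and at most two
further generic witnesses. There are finitely many types, a contradiction.

By Lemma~\ref{lem:table}, applied to $\gnd_\M(E)$, every core class of $\equiv$ meets
$\Sub$. If finitely many classes meet $\Sub$, the core is therefore finite and
$\equiv$ is finitely generated. Finally, let $\M$ be finite. Each Extend step adds a
new term of $\Sub$, and each Merge step lowers the number of classes that meet $\M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
The assumption implies that $d_j$ is finite. Let $u\not\sim_jv$ be generic terms of
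size at most $d_j$. Both are smaller than $x\sigma$.

Assume that $x$ occurs in both sides. Obtain $l',r'$ by applying $\sigma$ to all
other variables. The terms $l'[u],l'[v]$ are smaller than $l\sigma$, and
$r'[u],r'[v]$ are smaller than $r\sigma$. So $l'[u]\approx r'[u]$ and
$l'[v]\approx r'[v]$ lie in $E_j$, and Lemma~\ref{lem:two} gives
$l\sigma\sim_jr\sigma$.

Assume that $x$ occurs in one side only, say in $l$. Obtain $l',r'$ by mapping all
other variables to $c$. Again $l'[u]$ and $l'[v]$ are smaller than $l\sigma$.
Moreover, $r'$ is ground and $\size(r')\leq w<\size(x\sigma)\leq j+1$. So
$l'[u]\approx r'$ and $l'[v]\approx r'$ lie in $E_j$. This contradicts the first
claim of Lemma~\ref{lem:two}, so this case does not occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\textbf{1) Correctness.} We show by induction that $G_j\subseteq E_j$ generates
$\sim_j$. This is clear for $j=0$. Let $l\sigma\approx r\sigma\in E_{j+1}$ with
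$l\sigma\not\sim_jr\sigma$. By Lemma~\ref{lem:large}, all values of $\sigma$ have
size at most $\min(j+1,\max(d_j,w))$. Replace them by their representatives in
$W_j$. This preserves the $\sim_j$-classes of both sides and does not increase their
sizes. So we may assume that the values of $\sigma$ lie in $W_j$.

Let $\sigma_l$ arise from $\sigma$ by mapping the variables not in $l$ to $c$. Define
$\sigma_r$ likewise, and let $\sigma_0$ arise by making both changes. All three
instances are added in step 3. In $\sim_{G_{j+1}}$ we thus have
\[
l\sigma=l\sigma_l\sim r\sigma_l=r\sigma_0\sim l\sigma_0=l\sigma_r\sim r\sigma_r=r\sigma .
\]

\textbf{2) Number of witnesses.} There are at most $(|\Sigma|+1)^w$ terms of size at
most $w$. At most one generic class has a member of size less than $d_j$, so at most
$m_j+1$ classes have such a member. A term of size at most $d_j$ has its arguments in
these classes. Hence, also if $d_j=\infty$,
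\[
|W_j|\leq B:=(|\Sigma|+1)^w+|\Sigma|(m+1)^w .
\]

\textbf{3) Cost of a level.} We build $W_j$ in stages $i=1,2,\dots$. Stage $i$ lists
the terms of size at most $i$ whose arguments were kept in earlier stages. It sorts
them by $t\nf$ and keeps one term from each class not yet represented, starting with
$c$. A smallest member of a class remains smallest if its arguments are replaced by
their representatives. So after stage $i$ exactly the classes that meet
$\T_{\leq i}$ are represented, each by a smallest member. We stop once $i=j+1$, or
once $i\geq w$ and two generic terms have been kept. A term $t$ is generic iff
$t\nf$ is not a name. Each stage lists at most $\min\{|\M|,|\Sigma|B^w\}$ terms.

In step 3, a substitution that maps the variables not in $l$ to $c$ is determined by
$l\sigma\in\M$. It is also determined by at most $w$ members of $W_j$. The same holds
for $r$. So at most $2|E|\min\{|\M|,B^w\}$ instances are added.

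Both lists are produced by backtracking. Assign the arguments, or the variables, one
after the other, each running through the representatives in order of size. Leave a
loop as soon as a size bound is violated with $c$ in all unassigned places. Every
partial assignment that passes this test extends to an item of the list. So each
item costs time polynomial in $L$ and $\log|\M|$.

Every $G_j$ thus has total size $L^{O(1)}\min\{|\M|,B^w\}$. Congruence closure, the
search for the core, table lookups and sorting add factors polynomial in $L$ and
$\log|\M|$. Finally, $\log|\M|\leq k\log(|\Sigma|+1)$ and $B^w=(L+m)^{O(w^2)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unused}]
An arity-preserving map from $\Sigma$ to $\Sigma$ that fixes the symbols of $E$ maps
$E_k$ into itself. So it maps conversions to conversions. Applied to $\pi$ and
$\pi^{-1}$, this shows that $s\sim_kt$ iff $\pi(s)\sim_k\pi(t)$ over $\Sigma$. Applied
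to a map onto $\Sigma'$ that fixes $\Sigma'$, it turns a conversion between $\pi(s)$
and $\pi(t)$ over $\Sigma$ into one over $\Sigma'$. Every conversion over $\Sigma'$
is one over $\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contexts}]
Choose two different pairs $\alpha,\beta$ of the form $(f,i)$, where $i$ is an
argument position of $f$. Let $(f,i)\langle t\rangle=f(c,\dots,c,t,c,\dots,c)$ with
$t$ at position $i$. Extend this to words $p$ over $\{\alpha,\beta\}$, with the first
letter outermost. If $t$ is not a constant and $p$ is not empty, then
$p\langle t\rangle$ determines the first letter of $p$.

Let $u\approx v$ be the given instance, with $\size(u)\geq\size(v)$. For large $k$ we
have $u\equiv v$. After replacing $u,v$ by
$\alpha\langle u\rangle,\alpha\langle v\rangle$, neither is a constant. Put
$h=\size(u)$ and $z=\alpha^h\beta$.

We claim that $z\langle u\rangle$ is not a subterm of $pz\langle v\rangle$ for any word
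$p$. Otherwise, comparing sizes gives $z\langle u\rangle=p'z\langle v\rangle$ for a word
$p'$ of length at most $h$. It is not empty because $u\neq v$. Reading off letters
from the outside shows that $z$ is a prefix of $p'z$. But letter number $h+1$ is
$\beta$ in $z$ and $\alpha$ in $p'z$. This proves the claim.

Let $n=\lfloor(k-\size(z\langle u\rangle))/w\rfloor$, and let $p$ be any of the $2^n$
words of length $n$. Then $pz\langle u\rangle$ and $pz\langle v\rangle$ are equivalent
members of $\M$. A complete state has a class with terms $s,t$ such that
$s\sigma=pz\langle u\rangle$ and $t\sigma=pz\langle v\rangle$ for some $\sigma$. Every
variable of $s$ occurs in $t$. By the claim, $s$ therefore has no variable at or
above the position of $z\langle u\rangle$. So $s$ has non-constant function symbols on
the whole path to this position, including its end. The arguments beside the path are
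variables or $c$. Hence $s$ determines $p$, and the state has at least $2^n$ terms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
If Lemma~\ref{lem:contexts} applies, then $|\M|=2^{O(k)}$ is polynomial in the number
of terms of the state. If the arities sum to at most $1$, then $|\M|=O(k)$. If every
ground instance has identical sides, then $m=0$. In each case
Theorem~\ref{thm:time} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bell}]
For $n\geq2$ take constants $a,b$ and $n$-ary symbols $f$ and $g_{ij}$,
$1\leq i<j\leq n$. Let $k=n+1$. Then $\M$ consists of $a$, $b$ and the terms whose
arguments are constants, so $|\M|=2^{\Theta(n)}$. For a partition $\pi$ of
$\{1,\dots,n\}$, let $\vec x_\pi$ be a tuple of variables that agree exactly within the
blocks of $\pi$. For a set $I$ of pairs $i<j$, let $\pi_I$ be the finest partition
that joins all pairs in $I$. Let $E$ contain
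$f(\vec x_\pi)\approx g_{ij}(\vec x_\pi)$ with $\pi=\pi_{\{(i,j)\}}$ for all $i<j$.
Then $L=O(n^3)$.

For a nonempty set $H$ of $n$-ary symbols, let $C(\pi,H)$ be the class of the terms
$h(\vec x_\pi)$, $h\in H$, with all variables constrained to $\{a,b\}$. We claim that
every class in a run of \CCX\ is $\{a\}$, $\{b\}$ or some $C(\pi,H)$ with the
following property:
\begin{equation}\label{eq:inv}
\text{if $|H|\geq2$ and $g_{ij}\in H$, then $\pi$ joins $i$ and $j$.}
\end{equation}
This holds initially. Merging $C(\pi,H)$ and $C(\pi',H')$ needs a common symbol. It
gives $C(\pi\vee\pi',H\cup H')$, where $\pi\vee\pi'$ is the finest common coarsening.
This preserves~\eqref{eq:inv}, since a singleton among $H,H'$ is contained in the
other set. Merging $\{a\}$ or $\{b\}$ with itself gives nothing new. The constraint of
a Deduction step is satisfiable only if all arguments come from $\{a\}$ and $\{b\}$.
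Then the new class is a single term of $\M$. It is subsumed by an initial class, and
hence by a class of the current state. So Deduction never applies.

Since there are two constants, $C(\pi',H')$ subsumes $C(\pi,H)$ iff $\pi'$ refines
$\pi$ and $H'\supseteq H$. For nonempty $I$ put
$C_I=C(\pi_I,\{f\}\cup\{g_{ij}\mid(i,j)\in I\})$. A final state has a class that
subsumes $C_I$, by induction on $|I|$. For $|I|=1$ the class $C_I$ is initial. If two
classes of the state subsume $C_I$ and $C_J$, their merge at the $f$-terms subsumes
$C_{I\cup J}$. This merge is itself subsumed by a class of the state, because the
state is final.

Let $\pi$ be any partition with a block of size at least $2$, and let $I$ be the set
of all pairs that it joins. If $C(\pi',H')$ in the final state subsumes $C_I$, then
$\pi'$ refines $\pi$. By~\eqref{eq:inv}, $\pi$ also refines $\pi'$. So $\pi'=\pi$, and
the state has a different class for each such $\pi$. Their number is the $n$-th Bell
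number minus one, which is $2^{\Omega(n\log n)}$.
\end{proof}

For Theorem~\ref{thm:lower} we need a machine model whose steps can be described by
a fixed number of equations. A \emph{heap program} has finitely many registers, each
holding a node. A node carries a bit and has two children, numbered $0$ and $1$, and
it never changes. The program has finitely many labelled instructions of these forms:
\begin{itemize}
\item $r_i:=\mathrm{node}(b,r_j,r_{j'})$, go to $p'$. This creates a node with bit $b$
and the given children.
\item $r_i:=\mathrm{child}_b(r_j)$, go to $p'$.
\item Test $r_j$, go to $p_0$ or $p_1$ according to the bit of the node in $r_j$.
\item Accept, or reject.
\end{itemize}
An input of length $n$ is given by an initial heap with $O(n)$ nodes that is
computable in polynomial time. The program is \emph{linear} if, on every input, no
node is tested twice. The next lemma is a version of the tree simulation of~\cite{PR}.

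\begin{lemma}[Linear Programs]\label{lem:heap}
A language decided by a RAM in time $O(2^n)$ is decided by a linear heap program in
$O(2^n)$ steps.
\end{lemma}

\begin{proof}
Read a node with bit $0$ as a leaf, ignoring its children, and a node with bit $1$ as
a pair. Registers then hold binary trees. We use four operations of constant cost:
create a leaf, move a tree to another register, pair the trees of two different
registers, and open a tree. Opening tests the root and, for a pair, moves the two
components into registers. Each operation overwrites its source registers with new
leaves, unless they receive a result. So the trees in the registers stay disjoint, a
tested node is discarded, and the program is linear.

Bits are coded by two fixed trees, and stacks, including the input, by nested pairs.
Two stacks simulate a tape. Hence binary numbers can be copied, added, subtracted and
tested for their sign in linear time.

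The RAM memory is a binary trie indexed by addresses. An inner vertex is a triple of a
content and two subtries, and a leaf stands for untouched memory. To access an
address, open the vertices on its path, expanding leaves as needed, and push the parts
not followed on a stack. Then copy or replace the content, and rebuild the path from
the stack. The cost is linear in the lengths of the address and of the number read or
written. So each RAM instruction takes a number of steps proportional to its
logarithmic cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\varepsilon<1$. By padding, some EXPTIME-complete language is
decidable in time $O(2^n)$. Let $K$ be its marked union with the language from the
hierarchy theorem. Then $K$ is EXPTIME-complete and decidable in time $O(2^n)$, but
not in time $O(2^{\delta n})$ for any $\delta<1$. By Lemma~\ref{lem:heap}, fix a linear
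heap program for $K$. Fix a constant $\kappa$ such that $\kappa2^n$ bounds both its
number of steps and the number of initial nodes.

\textbf{1) The signature and $E^*$.} The constants are $z,\yes,\no$. The unary symbols
are digits $d_0,\dots,d_{D-1}$, the labels and registers of the program, the symbols
$s,\on,\nd,c_0,c_1,a_0,a_1,o,h,e$, and the guard symbols introduced below. The number
of symbols other than digits does not depend on $D$. So we can choose $D\geq2$ such
that $\gamma=\log|\Sigma|/\log D$ satisfies $\gamma(1-\varepsilon)<1$.

The set $E^*$ contains the counter equations
\[
s(d_i(y))\approx d_{i+1}(y)\quad(i<D-1),\qquad s(d_{D-1}(y))\approx d_0(s(y)).
\]
An equation $u\approx v$ \emph{guarded} by a label $p$ stands for the two equations
\[
g(p(y))\approx u,\qquad g(\on(y))\approx v,
\]
with a guard symbol $g$ of its own. Write $y'$ for $s(y)$. For the instruction with
label $p$, the set $E^*$ contains the following equations, each guarded by $p$:
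\[
\begin{array}{ll}
\text{node:}& c_0(r_i(y'))\approx r_j(y),\quad c_1(r_i(y'))\approx r_{j'}(y),\\
& o(r_i(y'))\approx a_b(r_i(y')),\quad p'(y')\approx\on(y');\\[2pt]
\text{child:}& r_i(y')\approx c_b(r_j(y)),\quad p'(y')\approx\on(y');\\[2pt]
\text{test:}& a_0(r_j(y))\approx p_0(y'),\quad a_1(r_j(y))\approx p_1(y'),\quad
o(r_j(y))\approx\on(y');\\[2pt]
\text{accept:}&\yes\approx\no.
\end{array}
\]
In the first three cases it also contains $r(y')\approx r(y)$, guarded by $p$, for each
register $r$ that is not assigned. All sides have size at most $4$. The idea is that a
node $\nu$ stores its bit $b$ as the equality $o(\nu)\approx a_b(\nu)$. Its only test
connects this equality to the labels of the next time step.

\textbf{2) The input.} Given a word of length $n$, let $\ell$ be least with
$\ell\geq|\Sigma|$ and $D^\ell>\kappa2^n$, and put $k=\ell+4$. For $0\leq t<D^\ell$ let
$\overline t$ consist of the $\ell$ digits of $t$ in base $D$, applied to $z$, with the
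least significant digit outermost. It has size $\ell+1$. Number the initial nodes
from $0$. The set $G$ contains
\[
\begin{array}{ll}
p(\overline0)\approx\on(\overline0)&\text{for the initial label $p$,}\\
r(\overline0)\approx\nd(\overline j)&\text{if register $r$ initially holds node $j$,}\\
c_b(\nd(\overline j))\approx\nd(\overline{j'})&\text{if child $b$ of node $j$ is $j'$,}\\
o(\nd(\overline j))\approx a_b(\nd(\overline j))&\text{if node $j$ has bit $b$.}
\end{array}
\]
Let $\theta_1,\dots,\theta_{|\Sigma|}$ list the constants and the terms $f(z)$ for unary
$f$. For each $i$, the set $G$ also contains $e(h^i(\yes))\approx\theta_i$ and
$e(h^i(\no))\approx z$. All sides of $G$ lie in $\M$, and so do all sides of $E^*$ under
$y\mapsto\overline t$. The input is computable in polynomial time. Since
$D^\ell=O(2^n)$,
\begin{equation}\label{eq:M}
|\M|\leq|\Sigma|^{k+1}=O(|\Sigma|^\ell)=O(2^{\gamma n}).
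\end{equation}
Let the run of the program have the times $0,\dots,\tau$. A label is \emph{active} at
time $t$ if its instruction is executed at that time.

\textbf{3) If the program accepts, then $\equiv$ has one class.} The counter equations
give $s(\overline t)\equiv\overline{t+1}$ for $t<\tau$, by instances with sides of size at
most $\ell+2$. For a node $\nu$ define a term $\hat\nu$. It is $\nd(\overline j)$ for the
initial node $j$, and $r_i(\overline{t+1})$ for the node created in register $r_i$ at
time $t$. We show by induction on $t\leq\tau$ that, before the instruction at time $t$ is
executed,
\begin{itemize}
\item $p(\overline t)\equiv\on(\overline t)$ for the active label $p$;
\item $r(\overline t)\equiv\hat\nu$ if register $r$ holds $\nu$;
\item every existing node $\nu$ with bit $b$ and children $\nu_0,\nu_1$ satisfies
$c_0(\hat\nu)\equiv\hat\nu_0$, $c_1(\hat\nu)\equiv\hat\nu_1$ and
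$o(\hat\nu)\equiv a_b(\hat\nu)$.
\end{itemize}
For $t=0$ these are equations of $G$. If they hold at time $t$, then every equation
$u\approx v$ guarded by the active label $p$ gives
\[
u[\overline t]\equiv g(p(\overline t))\equiv g(\on(\overline t))\equiv v[\overline t].
\]
For a node or child instruction, these equalities and the induction hypothesis give the
three claims for $t+1$ directly. For the test of a node $\nu$ with bit $b$, the
registers are copied, and
$p_b(\overline{t+1})\equiv a_b(\hat\nu)\equiv o(\hat\nu)\equiv\on(\overline{t+1})$.
This completes the induction. At time $\tau$ we get $\yes\equiv\no$. Then
$\theta_i\equiv z$ for all $i$, so by induction every ground term is equivalent to $z$.

\textbf{4) If the program rejects, then $\yes\not\equiv\no$.} We construct a model of
$E^*\cup G$. Its domain is the disjoint union of $\Nat$, the nodes of the run, an element
$\bot$, the pairs $(\yes,i)$ and $(\no,i)$ with $i\in\Nat$, and the pairs $(\on,t)$ and
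$(p,t)$ with $p$ a label and $t\in\Nat\cup\{\bot\}$. For an element $y$ let $y^*=y$ if
$y\in\Nat$, and $y^*=\bot$ otherwise. All values not specified in the following list are
$\bot$.
\begin{itemize}
\item $z=0$, and for $t\in\Nat$ we put $d_i(t)=Dt+i$ and $s(t)=t+1$.
\item For $t\leq\tau$, $r(t)$ is the node in register $r$ before the instruction at time
$t$. Further, $\nd(j)$ is the initial node $j$, and $c_b(\nu)$ is child $b$ of $\nu$.
\item For every $y$, $\on(y)=(\on,y^*)$. For a label $p$, $p(y)=(\on,y)$ if $y$ is a time
at which $p$ is active, and $p(y)=(p,y^*)$ otherwise.
\item If $\nu$ is tested at time $t$ with targets $p_0,p_1$, then $a_0(\nu)=p_0(t+1)$,
$a_1(\nu)=p_1(t+1)$ and $o(\nu)=\on(t+1)$. This is well defined because the program is
linear.
\item $\yes=(\yes,0)$ and $\no=(\no,0)$, and $h$ increments the second component of
$(\yes,i)$ and $(\no,i)$.
\item Let $g$ be the guard symbol of $u\approx v$ guarded by $p$, and let
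$t\in\Nat\cup\{\bot\}$. Then $g$ maps $(p,t)$ to the value of $u$ at $y=t$, and it maps
$(\on,t)$ to the value of $v$ at $y=t$.
\item For $1\leq i\leq|\Sigma|$, $e$ maps $(\yes,i)$ to the value of $\theta_i$ and
$(\no,i)$ to $0$.
\end{itemize}
The definition is not circular, since $u$ and $v$ contain neither $e$ nor a guard symbol,
and $e(0)=\bot$.

The counter equations hold on $\Nat$, and elsewhere both sides are $\bot$. Every node
$\nu$ with bit $b$ satisfies $o(\nu)=a_b(\nu)$. Indeed, both values are $\bot$ if $\nu$ is
never tested, and if it is tested at time $t$, then $p_b$ is active at time $t+1$. With
this fact, the definitions show that $G$ holds, and that every equation $u\approx v$
guarded by $p$ holds at each time $y$ at which $p$ is active.

It remains to check the two equations for the guard symbol $g$. In $u$ and $v$, the
variable $y$ occurs only directly below $s$ or a register. So their values at $y$ and at
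$y^*$ agree. Hence $g(\on(y))=v$ for all $y$, and $g(p(y))=u$ whenever $p(y)=(p,y^*)$. In
the remaining case $p$ is active at time $y$, and $g(p(y))=g(\on(y))=v=u$. So this is a
model of $E^*\cup G$ in which $\yes\neq\no$.

\textbf{5) Conclusion.} The word is in $K$ iff $\yes\equiv\no$. By~\eqref{eq:M}, an
algorithm as in part 1 would decide $K$ in time $n^{O(1)}2^{\gamma(1-\varepsilon)n}$. This
is $O(2^{\delta n})$ for some $\delta<1$, a contradiction.

The reduction also proves EXPTIME-hardness, and Theorem~\ref{thm:time} gives membership
in EXPTIME. This is part 2.

For part 3, note that the table of the one-class congruence has just $|\Sigma|$ entries.
Run the supposed algorithm for the polynomial time that it is allowed for this table, and
accept iff it halts with this table. By 3) and 4), this decides $K$ in polynomial time,
again a contradiction.
\end{proof}

\end{document}
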